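# The Sharp Price of Forecast Revisions in Continuous-Time Linear Programming Problems with Nonnegative Time-Dependent Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** A continuous-time linear program with Volterra constraints is operated from a forecast of its data. At up to $N$ unknown times, the forecast of the future is replaced by an arbitrary new one. We assume that all forecasts are bounded, measurable and nonnegative, satisfy Levinson's condition, and have right-hand sides bounded away from zero. We determine how much a causal policy must lose against a planner who knows the final data from the start. For $q\ge2$ activities, horizon $T$ and growth constant $\lambda$, the logarithm of the best worst-case ratio is
$$\sqrt{2N\lambda T\log q}+O\big(N\log(2+\lambda T)\big).$$
The implied constant depends on $q$ and the range of the data, but not on the number of constraints. Static robust plans and plain re-optimization can lose a factor exponential in $\lambda T$ already for $N=1$. The upper bound is attained by re-solving the forecast problem with explicit lower bounds on the activities. This policy does not need to know $N$, and it loses only a prescribed fraction of the optimal value when no revision occurs.

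**Keywords:** adaptive robust optimization; bottleneck problem; competitive ratio; continuous-time linear programming; Volterra constraints

**MSC:** 90C48; 90C17; 68W27

## 1. Introduction

Bellman's bottleneck problem [1] asks how resources should be divided among activities that produce further resources. Through the work of Tyndall [2], Levinson [3] and Grinold [4], it became the following problem with $p$ constraints and $q$ activities:
$$
\begin{aligned}
\text{(CLP)}\qquad \max\quad&\int_0^T a(t)\cdot z(t)\,dt\\
\text{subject to}\quad&B(t)z(t)\le c(t)+\int_0^tK(t,s)z(s)\,ds,\\
&z(t)\ge0\quad\text{for }t\in[0,T].
\end{aligned}
$$

Wu [5] allowed the data to range over intervals, pointwise in time. In [6], following Bertsimas and Sim [7], he limited the number of coefficient functions that actually leave their nominal values. In both papers the entire plan is fixed in advance. Output is reinvested in (CLP), so the cost of protecting such a plan compounds. It can be exponential in $T$ even if no coefficient deviates (Example 1).

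A planner would normally revise the plan when a deviation appears. By then, however, the wrong investments may have been made, and the kernel $K(t,s)$ can make the future depend on every detail of the past. This leads to the question studied here. If the data can surprise the planner only $N$ times, what fraction of the value attainable with perfect foresight can be guaranteed?

We answer it under assumptions (A1)–(A3) of Section 2. These require nonnegative data, Levinson's condition on $B$, and a positive lower bound on $c$. Each surprise discloses a complete new forecast. Let $\lambda$ be the constant in the usual growth estimate $z(t)=O(e^{\lambda t})$, let $M$ bound the normalized entries of $B$ and $c$, and put $\Lambda=1+\lambda T+2\log M$. For $q\ge2$ and $N\ge1$, we prove that the best worst-case ratio $\rho_N$ satisfies
$$
\frac{q^{-5N}}{3}\,e^{\sqrt{2N\lambda T\log q}}\;\le\;\rho_N\;\le\;2\,(140q^3\Lambda^4)^N\,e^{\sqrt{2N\Lambda\log q}}.\tag{1}
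$$
For fixed $q$ and $M$, the leading terms of the exponents agree, including the constant, when $N=o(\lambda T/\log^2(\lambda T))$. The lower bound needs only one constraint and piecewise constant data.

The square root has a simple source. A sequence of $D$ choices among $q$ activities can create $q^D$ mutually exclusive investments. To keep them apart, the kernel must use time sets of relative length $q^{-1},\dots,q^{-D}$. Passing through these sets costs a factor of about $q^{D^2/2}$, which can be afforded only while it is below $e^{\lambda T}$. The upper bound shows that no arrangement of the data is substantially worse.

Adaptive decisions entered robust linear programming through Ben-Tal et al. [8]. El Housni and Goyal [9] obtained approximation guarantees for affine policies in two-stage problems with budgeted right-hand sides. In continuous time, Bertsimas, Nasrabadi and Paschalidis [10] studied robust fluid networks, and Ben-Gigi, Shindin and Shtern [11] recently gave partially adaptive formulations for them. These works optimize a worst-case value over a specified uncertainty set.

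Comparison with hindsight is classical in investment problems. Cover [12] divides wealth among a finite-dimensional family of strategies, and El-Yaniv et al. [13] divide it among price levels. In the same way, a finite list of scenarios for (CLP) can be handled at the cost of a factor equal to its length. Pointwise uncertainty gives an infinite-dimensional family, to which this argument does not apply. We know of no earlier subexponential guarantee for (CLP) under arbitrary revisions.

The proof uses three known devices: surrogate constraints [14], proportional fairness [15], and an iteration over moments in the spirit of Moser [16]. No theorem of [5,6] is used.

Section 2 describes the model. Section 3 uses duality to replace all constraints by one aggregated constraint. Section 4 constructs a plan for the aggregated problem that dominates all competitors up to an explicit factor. Section 5 proves the upper bound, and Section 6 proves that it is sharp. Section 7 summarizes the procedure and gives examples.

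## 2. Robust Continuous-Time Linear Programming Problems with Revisions

Fix integers $p\ge1$ and $q\ge2$, and real numbers $T>0$, $\lambda>0$ and $M\ge1$. Vector inequalities are componentwise and hold almost everywhere. The vector of ones is $\mathbf 1$. A data set $\mathcal D=(a,c,B,K)$ of bounded Borel functions is called *admissible* if it satisfies the following assumptions.

**(A1)** We have $a\ge0$, $K\ge0$, and $\sum_jK_{ij}(t,s)\le\lambda$ for all $i,t,s$.

**(A2)** Each $B_{ij}(t)$ belongs to $\{0\}\cup[1,M]$, and each column of $B(t)$ has a nonzero entry.

**(A3)** We have $1\le c_i(t)\le M$ for all $i,t$.

Assumption (A2) is Levinson's condition after scaling. In the notation of [6], one divides the constraints by $\sigma$ and takes $\lambda=\phi/\sigma$. A positive lower bound on $c$ can be changed to $1$ by choosing the unit of $z$. That lower bound and the sign of $a$ are additional to the assumptions of [6]. We write
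$$
U(t)=Me^{\lambda t},\qquad \ell=\log q,\qquad \Lambda=1+\lambda T+2\log M.
$$
A *plan* is a bounded measurable function $z\ge0$. The optimal value of (CLP) is $V(\mathcal D)$.

**Definition 1.** A *history with $N$ revisions* consists of times $0=\tau_0<\tau_1<\dots<\tau_N<T$ and admissible forecasts $\mathcal D^0,\dots,\mathcal D^N$. The forecasts $\mathcal D^k$ and $\mathcal D^{k-1}$ must have the same $a(t)$, $c(t)$, $B(t)$ and $K(t,\cdot)$ for $t<\tau_k$. The realized data are $\mathcal D^N$.

A revision may change $K(t,s)$ for $s<\tau_k\le t$. It can therefore alter the future yield of investments already made.

**Definition 2.** At each time $\tau_k$, a *causal policy* chooses a continuation on $[\tau_k,T]$ that is feasible for $\mathcal D^k$, and follows it until the next revision. The choice may depend on the history up to $\tau_k$ and on independent random numbers. Its reward $J$ is the objective value of the resulting plan for the realized data.

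We let $\rho_N$ be the infimum of the numbers $\rho$ for which some causal policy guarantees $\mathbb EJ\ge V/\rho$ on every history with at most $N$ revisions. Here $V$ is the optimal value for the realized data.

**Remark 1.** Suppose, as in [6], that at most $\gamma$ coefficient functions leave their nominal values, and assume that the resulting data sets are admissible. If the new course of a function is disclosed when it first departs, then there are at most $\gamma$ revisions.

If only the fact of departure is disclosed, the planner may use the unfavorable endpoint of that function's interval from then on. The plan is then feasible for the actual data, and our guarantee compares it with the optimum for the substituted data.

The *envelope* $v=(v_1,\dots,v_q)$ of a data set is the componentwise essential supremum of all its feasible plans. It equals, almost everywhere, the supremum of a countable family of feasible plans.

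**Lemma 1.** *For admissible data, $1/M\le v_j(t)\le U(t)$. The restriction of $v$ to $[0,\tau)$ depends only on the data for $t<\tau$.*

**Proof.** By (A1)–(A3), a feasible plan satisfies
$$\|z(t)\|_\infty\le M+\lambda\int_0^t\|z(s)\|_\infty\,ds.$$
Gronwall's inequality gives the upper bound. Running a single activity at level $1/M$ is feasible, which gives the lower bound. Finally, every feasible plan on $[0,\tau)$ can be extended by zero. $\square$

## 3. Formulation of the Dual Problem

In this section and the next, we fix admissible data, an interval $I=[\tau,T]$, and a bounded measurable function $g:I\to[1,\infty)^p$. The function $g$ will represent the endowment together with the yield of earlier investments. Define
$$
(\mathcal Kz)(t)=\int_\tau^tK(t,s)z(s)\,ds,\qquad
(\mathcal K^*w)(t)=\int_t^TK(s,t)^\top w(s)\,ds,
$$
and let $\mathcal F(g)$ be the set of plans on $I$ satisfying $Bz\le g+\mathcal Kz$. This set is convex, closed in $L^2$, and uniformly bounded. It is therefore weakly compact.

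We use the following case of Sion's minimax theorem [17]. For a function that is affine and weakly continuous in each variable on two weakly compact convex sets, maximum and minimum may be exchanged.

The next lemma is a version of the classical duality theorem [3,4], in which the prices are kept away from zero.

**Lemma 2.** *Let $\alpha\ge0$ be bounded and measurable, and put $V_\alpha=\max_{z\in\mathcal F(g)}\int_I\alpha\cdot z$. For every $\varepsilon>0$ there is a bounded measurable $w$, with all components bounded below by a positive constant, such that*
$$
B^\top w\ge\alpha+\mathcal K^*w,\qquad \int_Iw\cdot g\le V_\alpha+\varepsilon.
$$

**Proof.** Given any plan $z$, define
$$
\omega=\sum_i(Bz-g-\mathcal Kz)_i^+,\qquad u(t)=\omega(t)+\lambda\int_\tau^tu(s)\,ds.
$$
Replace $z$ by $(z-u\mathbf 1)^+$. By (A2), the left side of each constraint either becomes zero or decreases by at least $u(t)$. Its right side stays nonnegative and decreases by at most $u(t)-\omega(t)$. The new plan thus belongs to $\mathcal F(g)$. Since $\int_Iu\le e^{\lambda T}\int_I\omega$, we obtain
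$$
\int_I\alpha\cdot z-C\int_I\omega\le V_\alpha,\qquad C=e^{\lambda T}\sup_t\sum_j\alpha_j(t).
$$

For $\Theta>0$, apply the minimax theorem to
$$\int_I\big[\alpha\cdot z+w\cdot(g+\mathcal Kz-Bz)\big]$$
on the sets $0\le z\le\Theta\mathbf 1$ and $0\le w\le C\mathbf 1$. It gives $w^0\ge0$ with
$$
\int_Iw^0\cdot g+\Theta\int_I\tilde\omega\le V_\alpha,\qquad
\tilde\omega=\sum_j(\alpha+\mathcal K^*w^0-B^\top w^0)_j^+.
$$
Let $\tilde u$ solve $\tilde u(t)=\tilde\omega(t)+\Theta^{-1}+p\lambda\int_t^T\tilde u$. By (A1) and (A2), the function $w=w^0+\tilde u\mathbf 1$ satisfies the dual constraints. Its components are at least $\Theta^{-1}$, and
$$\int_I\tilde u\le e^{p\lambda T}(V_\alpha+T)/\Theta.$$
A sufficiently large $\Theta$ gives the assertion. $\square$

**Proposition 1.** *Let $y$ be a plan on $I$. Suppose that, for every bounded measurable $w$ with components bounded below by a positive constant, there is a plan $z^w\ge y$ satisfying*
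$$
w(t)\cdot B(t)z^w(t)\le w(t)\cdot\big(g(t)+(\mathcal Kz^w)(t)\big).\tag{2}
$$
*Then there exists $z\in\mathcal F(g)$ with $z\ge y$.*

**Proof.** Let $0\le\alpha\le\mathbf 1$, and take $w$ from Lemma 2. Then
$$
\int_I\alpha\cdot y\le\int_I(B^\top w-\mathcal K^*w)\cdot z^w\le\int_Iw\cdot g\le V_\alpha+\varepsilon.
$$
Hence $\min_\alpha\max_{z\in\mathcal F(g)}\int_I\alpha\cdot(z-y)\ge0$. By the minimax theorem, a single $z\in\mathcal F(g)$ makes this integral nonnegative for all $0\le\alpha\le\mathbf 1$. Thus $z\ge y$. $\square$

## 4. Aggregation

Fix $w$ as in Proposition 1, and put $b=B^\top w$. The components of $b$ are bounded above and bounded away from zero. For a resource vector $x\ge0$, define
$$
(Ex)_j=\frac{w\cdot x}{q\,b_j}.
$$
The operator $E$ divides the value of the resources equally among the activities, and $b\cdot Ex=w\cdot x$.

Let $m=\lceil4\Lambda\rceil\le5\Lambda$, and let $\mathcal C$ be the set of plans $y$ on $I$ such that
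$$
b\cdot y\le w\cdot\big(g+(1-1/m)\mathcal Ky\big).
$$
These plans leave a fraction $1/m$ of their output unused. We choose a proportionally fair member of $\mathcal C$ and reinvest its unused output by equal division.

**Lemma 3.** *There is a positive plan $\xi$ with the following properties.*

1. *Some plan $z^w\ge\xi/2$ satisfies (2).*
2. *We have $\xi\ge E(g+\mathcal K\xi)$.*
3. *Every $y\in\mathcal C$ satisfies $\int_I\sum_jy_j/\xi_j\le mqT$.*

**Proof.** The set $\mathcal C$ is convex, closed in $L^2$, and uniformly bounded by Gronwall's inequality. It contains $Eg$, which is bounded away from zero. The concave functional $\int_I\sum_j\log y_j$ is upper semicontinuous by Fatou's lemma, and hence weakly upper semicontinuous. It therefore has a maximizer $\bar y\in\mathcal C$, which is positive almost everywhere.

For $y\in\mathcal C$ and $\theta>0$, comparison with $(\bar y+\theta y)/(1+\theta)$ gives
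$$
\int_I\sum_j\log(1+\theta y_j/\bar y_j)\le qT\log(1+\theta).
$$
Divide by $\theta$ and let $\theta\downarrow0$. Monotone convergence yields $\int_I\sum_jy_j/\bar y_j\le qT$.

Let $\zeta$ be the bounded nonnegative solution of the linear Volterra equation
$$
\zeta=E\big(g+\mathcal K(\bar y/m+\zeta)\big),
$$
and set $\xi=\bar y/m+\zeta$. Properties 2 and 3 follow from $\xi\ge\zeta$ and $\xi\ge\bar y/m$. Moreover,
$$
b\cdot(\bar y+\zeta)\le w\cdot\big(2g+\mathcal K(\bar y+\zeta)\big).
$$
Thus $z^w=(\bar y+\zeta)/2$ has property 1. $\square$

We now compare $\xi$ with an arbitrary feasible plan $Z$ of (CLP) on $[0,T]$. Its past need not be the one that produced $g$. For $t\in I$, put
$$
G(t)=c(t)+\int_0^\tau K(t,s)Z(s)\,ds,\qquad X=G+\mathcal KZ.\tag{3}
$$
Lemma 1 gives $1\le G_i(t)\le U(\tau)$. Define the nonnegative $q\times p$ matrix $\Pi(t)$ by
$$
\Pi_{ji}=\frac{Z_j\,w_iB_{ij}}{b_jX_i}.
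$$
It attributes each activity of $Z$ to its inputs in proportion to their value.

**Lemma 4.** *For every $x\ge0$, we have*
$$
\Pi X=Z,\qquad \Pi\mathbf 1\le\mathbf 1,\qquad b\cdot\Pi x\le w\cdot x,\qquad \Pi x\le qEx.
$$

**Proof.** The identity follows from $b_j=\sum_iw_iB_{ij}$. If $B_{ij}>0$, feasibility and (A2) give $Z_j\le X_i$. This proves $\Pi\mathbf 1\le\mathbf 1$. Next,
$$
b\cdot\Pi x=\sum_iw_ix_i\frac{(BZ)_i}{X_i}\le w\cdot x.
$$
Keeping only the $j$th term of $b\cdot\Pi x$ gives the last inequality. $\square$

For a bounded resource function $\Gamma\ge0$, the equation $Y=\Pi(\Gamma+\mathcal KY)$ has the unique bounded solution
$$
\mathcal R\Gamma=\sum_{n\ge0}\Pi(\mathcal K\Pi)^n\Gamma.
$$
The map $\mathcal R$ is linear, and $Z=\mathcal RG$ on $I$. By (A1) and Lemma 4,
$$
\big\|\big((\mathcal K\Pi)^n\Gamma\big)(t)\big\|_\infty\le\|\Gamma\|_\infty\frac{(\lambda(t-\tau))^n}{n!}.\tag{4}
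$$

The following estimate is the central step. It says that a competitor can be far above $\xi$ only where it has fallen far below its own growth bound.

**Proposition 2.** *Suppose that $0\le\Gamma\le g$ and $\Gamma\le\eta U(\tau)\mathbf 1$, where $0<\eta\le1$. Then $Y=\mathcal R\Gamma$ satisfies $Y_j\le\eta U$. Wherever $Y_j(t)>0$, it also satisfies*
$$
\frac{Y_j(t)}{\xi_j(t)}\le21q^2\Lambda^2\exp\sqrt{2\ell\log\frac{\eta U(t)}{Y_j(t)}}.\tag{5}
$$

**Proof.** The bound $Y_j\le\eta U$ follows from (4). We first estimate the integral of $Y_j/\xi_j$. Put
$$
\tilde Y=\sum_{n\ge0}(1-1/m)^n\,\Pi(\mathcal K\Pi)^ng.
$$
Then $\tilde Y=\Pi(g+(1-1/m)\mathcal K\tilde Y)$, so $\tilde Y\in\mathcal C$ by Lemma 4.

Since $\Gamma\le g$ and $(1-1/m)^{m-1}\ge1/e$, the terms of $Y$ with $n<m$ have sum at most $e\tilde Y$. For the remaining terms, (4) and $m\ge4\Lambda$ give
$$
\sum_{n\ge m}(\mathcal K\Pi)^n\Gamma\le U(T)\,e^{e\lambda T-m}\,\mathbf 1\le\mathbf 1\le g.
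$$
Their contribution to $Y$ is therefore at most $\Pi g\le\tilde Y$. Thus $Y\le4\tilde Y$, and property 3 of Lemma 3 yields
$$
\lambda\int_I\sum_j\frac{Y_j}{\xi_j}\le4mq\lambda T\le20q\Lambda^2.\tag{6}
$$

For integers $d\ge0$, define
$$
h_d(y,x)=\frac{y^{d+1}}{x^d},\qquad
A_d=\operatorname*{ess\,sup}_{t\in I}\ \max_j\frac{h_d(Y_j(t),\xi_j(t))}{\eta U(t)}.
$$
We have $A_0\le1$. Hölder's inequality shows that
$$
h_d\Big(\int y\,d\mu,\int x\,d\mu\Big)\le\int h_d(y,x)\,d\mu\tag{7}
$$
for every nonzero positive measure $\mu$ and integrable $y\ge0$, $x>0$.

By Lemmas 3 and 4,
$$
Y=\Pi(\Gamma+\mathcal KY),\qquad \xi\ge q^{-1}\Pi(g+\mathcal K\xi).
$$
Apply (7) first to the $j$th row of $\Pi$, whose sum is at most one. Then apply it to the sum and integral that form each resource. Since $h_d(\Gamma_i,g_i)\le\Gamma_i\le\eta U(\tau)$, we obtain
$$
h_d(Y_j(t),\xi_j(t))\le q^d\Big[\eta U(\tau)+\lambda\int_\tau^t\max_{j'}h_d(Y_{j'}(s),\xi_{j'}(s))\,ds\Big].
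$$
For $d\ge1$ we have $h_d(y,x)=h_{d-1}(y,x)\,y/x$. Using (6) and the monotonicity of $U$, we conclude that
$$A_d\le q^d\big(1+20q\Lambda^2A_{d-1}\big).$$
Induction gives $A_d\le q^{d(d+1)/2}(21q\Lambda^2)^d$.

Put $H=\log(\eta U(t)/Y_j(t))\ge0$. The last bound says that, for every $d\ge1$,
$$
\log\frac{Y_j(t)}{\xi_j(t)}\le\frac Hd+\frac{(d+1)\ell}{2}+\log(21q\Lambda^2).
$$
For $d=\lfloor\sqrt{2H/\ell}\rfloor+1$, the first two terms have sum at most $\sqrt{2\ell H}+\ell$. This is (5). $\square$

## 5. Analytic Formula of the Reserve Levels

Fix $\delta\in(0,1)$, the fraction of the value that may be given up when no revision occurs. Set
$$
Q=\frac{42q^2\Lambda^3}{\delta},\qquad\beta=1+\log\Lambda.
$$
For integers $k\ge0$, define $f_k(0)=0$ and
$$
f_k(x)=Q^{-k}\,x\,\exp\Big(-\sqrt{2k\ell\,\big(k\beta+\log(1/x)\big)}\Big),\qquad0<x\le1.\tag{8}
$$
These functions act componentwise on vectors.

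**Lemma 5.** *Each $f_k$ is continuous, increasing and convex on $[0,1]$. Moreover, $f_{k+1}(x)\le f_k(x)\le x$.*

**Proof.** Only convexity needs an argument, and $f_0(x)=x$. For $k\ge1$, use
$$\sqrt{2k\ell H}=\inf_{\theta>0}\Big(\frac H\theta+\frac{k\ell\theta}2\Big).$$
It expresses $f_k$ as a supremum of positive multiples of the convex functions $x^{1+1/\theta}$. $\square$

**Proposition 3.** *Consider admissible data with envelope $v$. Let $z$ be feasible on $[0,\tau)$, and suppose that $z\ge Uf_k(v/U)$ there. Then $z$ has a feasible continuation $z^+$ on $[\tau,T]$ satisfying*
$$
z^+\ge\delta^{-1}Uf_{k+1}(v/U).
$$

**Proof.** Put $g(t)=c(t)+\int_0^\tau K(t,s)z(s)\,ds$, so that the feasible continuations form $\mathcal F(g)$. Fix $w$ as in Proposition 1, and take $\xi$ from Lemma 3. Let $Z$ be any feasible plan on $[0,T]$, and define $G$ by (3).

We first compare the inherited resources. We have
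$$
\frac{G_i(t)}{U(\tau)}=\frac M{U(\tau)}\cdot\frac{c_i(t)}M+\int_0^\tau\sum_j\frac{K_{ij}(t,s)U(s)}{U(\tau)}\cdot\frac{Z_j(s)}{U(s)}\,ds.
$$
The weights on the right have total mass at most one, because $M+\lambda\int_0^\tau U=U(\tau)$. Jensen's inequality, Lemma 5 and the hypothesis on $z$ give
$$
U(\tau)f_k\big(G_i(t)/U(\tau)\big)\le g_i(t).\tag{9}
$$

Next, split $G$ according to size. For integers $r\ge0$, let $G_i^r(t)=G_i(t)$ when
$$e^{-r-1}<G_i(t)/U(\tau)\le e^{-r},$$
and let $G_i^r(t)=0$ otherwise. Since $G_i\ge1$, at most $\Lambda$ values of $r$ occur. By (9),
$$
G^r\le\mu_rg,\qquad\mu_r=Q^k\exp\sqrt{2k\ell(k\beta+r+1)}\ge1.
$$
Put $Z^r=\mathcal RG^r$, so that $Z=\sum_rZ^r$ on $I$. Apply Proposition 2 with $\Gamma=G^r/\mu_r$ and $\eta=e^{-r}/\mu_r$. Wherever $Z_j^r>0$, we get $\log(U/Z_j^r)\ge r$ and
$$
\frac{Z_j^r}{\xi_j}\le21q^2\Lambda^2\,\mu_r\exp\sqrt{2\ell\big(\log(U/Z_j^r)-r\big)}.\tag{10}
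$$

At a point where $Z_j>0$, choose $r$ with $Z_j^r\ge Z_j/\Lambda$. The Cauchy–Schwarz inequality gives
$$
\begin{aligned}
\sqrt{k(k\beta+r+1)}+\sqrt{\log(U/Z_j^r)-r}
&\le\sqrt{(k+1)\big(k\beta+1+\log(U/Z_j^r)\big)}\\
&\le\sqrt{(k+1)\big((k+1)\beta+\log(U/Z_j)\big)}.
\end{aligned}
$$
Substituting in (10) and using $21q^2\Lambda^3=\delta Q/2$, we obtain
$$
\xi/2\ge\delta^{-1}Uf_{k+1}(Z/U).
$$

The plan $\xi$ does not depend on $Z$. Taking the supremum over a countable family that defines $v$, we may replace $Z$ by $v$. By property 1 of Lemma 3, the plan $y=\delta^{-1}Uf_{k+1}(v/U)$ therefore satisfies the hypothesis of Proposition 1, which supplies $z^+$. $\square$

We can now define the *reserve policy*. At time $\tau_k$, let $v$ be the envelope of $\mathcal D^k$, and keep the plan already executed on $[0,\tau_k)$ fixed. Using the data $\mathcal D^k$, solve
$$
\begin{aligned}
(\mathrm P_k)\qquad\max\quad&\int_{\tau_k}^Ta(t)\cdot z(t)\,dt\\
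\text{subject to}\quad&B(t)z(t)\le c(t)+\int_0^tK(t,s)z(s)\,ds,\\
&z(t)\ge U(t)f_{k+1}\big(v(t)/U(t)\big)\quad\text{for }t\in[\tau_k,T].
\end{aligned}
$$

**Theorem 1.** *Suppose that all forecasts satisfy (A1)–(A3). Then every problem $(\mathrm P_k)$ has an optimal solution. For every $N\ge0$ and every history with $N$ revisions, the reward of the reserve policy satisfies*
$$
J\ge(1-\delta)\Big(\frac{\delta}{70q^3\Lambda^4}\Big)^N e^{-\sqrt{2N\Lambda\log q}}\;V(\mathcal D^N).\tag{11}
$$

**Proof.** We show by induction that the executed plan satisfies $z\ge Uf_k(v/U)$ on $[0,\tau_k)$. The assertion is empty for $k=0$. If it holds for $k$, then Proposition 3 makes $(\mathrm P_k)$ feasible, and weak compactness gives an optimal solution. Its lower bounds, the inequality $f_{k+1}\le f_k$, and the last part of Lemma 1 give the assertion for $k+1$.

Put
$$
R_N=Q^N\exp\sqrt{2N\ell(N\beta+\Lambda)},
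$$
and let $Z$ be optimal for $\mathcal D^N$. Lemma 1 gives $\log(U/v_j)\le\Lambda$. Consequently,
$$
z\ge v/R_N\ge Z/R_N\quad\text{on }[0,\tau_N).
$$
Since $K\ge0$ and $R_N\ge1$, the restriction of $Z/R_N$ to $[\tau_N,T]$ is a feasible continuation of $z$.

With $z^+$ from Proposition 3, the continuation
$$
\delta z^++(1-\delta)Z/R_N
$$
is feasible for $(\mathrm P_N)$. Since $a\ge0$, it follows that $J\ge(1-\delta)V(\mathcal D^N)/R_N$.

Finally, $\sqrt{2\ell\beta}\le\ell+\beta/2$ and $42\sqrt e<70$. Therefore
$$
R_N\le\big(Qe^{\ell+\beta/2}\big)^Ne^{\sqrt{2N\ell\Lambda}}\le\big(70q^3\Lambda^4/\delta\big)^Ne^{\sqrt{2N\ell\Lambda}}.\qquad\square
$$

The argument also gives a structural fact about (CLP) without uncertainty.

**Corollary 1.** *For every admissible data set there is one feasible plan $z$ such that every feasible plan $Z$ satisfies*
$$
Z(t)\le70q^3\Lambda^4\,e^{\sqrt{2\Lambda\log q}}\;z(t)\quad\text{for almost every }t\in[0,T].
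$$

**Proof.** Proposition 3 with $\tau=0$ and $k=0$ gives $z\ge v/(\delta R_1)$. Use the preceding bound on $R_1$. $\square$

**Remark 2.** The constraints of the budgeted counterpart in [6] can be written in the form (CLP), with one row for each original constraint and each choice of deviating subsets. The number of rows does not enter (11). Thus, when (A1)–(A3) hold, each forecast may itself carry budgeted protection in its constraints.

## 6. Optimality of the Bound

**Theorem 2.** *For all $p\ge1$, $q\ge2$, $M\ge1$ and $N\ge1$,*
$$
\rho_N\ge\tfrac13\,q^{-5N}e^{\sqrt{2N\lambda T\log q}}.\tag{12}
$$
*This holds even if the data are piecewise constant, the revision times are announced, and each revision changes only one coefficient function $K_{1j}$.*

**Proof.** We take $p=1$, $B=(1,\dots,1)$ and $c=1$. Any further rows can be made vacuous. Put
$$
D=\Big\lfloor\sqrt{2\lambda T/(N\ell)}\Big\rfloor-4.
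$$
If $D<1$, the right side of (12) is below one and there is nothing to prove. Otherwise, define $T_0$ by $\lambda T_0=\lambda T-N(D+1)-1$. Since $\lambda T\ge N\ell(D+4)^2/2$ and $\ell>1/2$, we have
$$
\lambda T_0\ge N\ell D(D+3)/2.\tag{13}
$$

Divide $[T_0,T]$ into consecutive intervals of length $1/\lambda$:
$$
I_{1,0},\dots,I_{1,D},\ \dots,\ I_{N,0},\dots,I_{N,D},\ I_{N+1,0}.
$$
Divide $I_{k,d}$ into $q^d$ equal cells $I_k(u)$, indexed by the words $u\in\{1,\dots,q\}^d$. Let $a=\mathbf 1$ on $I_{N+1,0}$ and $a=0$ elsewhere. Fix any activities $j_1,\dots,j_N$, and choose independent uniform words $u_1,\dots,u_N$ of length $D$.

The realized kernel is zero except in the following cases.

- We have $K_{11}(t,s)=\lambda$ for $s<T_0$ and $t\in[0,T_0)\cup I_{1,0}$.
- We have $K_{1j}(t,s)=\lambda$ for $s\in I_k(u)$ and $t\in I_k(uj)$, whenever $k\le N$ and $u$ has length less than $D$.
- We have $K_{1j_k}(t,s)=\lambda$ for $s\in I_k(u_k)$ and $t\in I_{k+1,0}$.

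Before the $k$th revision, the forecast of $K_{1j_k}$ is $\lambda/2$ throughout $I_{k+1,0}\times I_{k,D}$. The revision occurs at the start of $I_{k+1,0}$ and discloses the realized values on that rectangle. All forecasts are admissible.

A planner who knows the words runs activity $1$ at full level on $[0,T_0)$. This gives the resource level $e^{\lambda T_0}$ on $I_{1,0}$. The planner then follows the letters of each $u_k$ and uses activity $j_k$ in the last cell. A resource level $x$ in a cell of depth $d$ produces a level of at least $q^{-d}x$ in the next cell. Hence
$$
\lambda V\ge e^{\lambda T_0}q^{-ND(D+1)/2}.\tag{14}
$$

For a causal policy, let $x_{k,d}$ be the expected average over $I_{k,d}$ of the right side of the constraint. Gronwall's inequality gives $x_{1,0}\le e^{\lambda T_0}$. The resource level in $I_k(uj)$ is $1+\lambda\int_{I_k(u)}z_j$. Averaging over $u$ and $j$, and using feasibility, yields
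$$
x_{k,d+1}\le1+q^{-d-1}x_{k,d}\qquad(0\le d<D).
$$
The plan on $I_{k,D}$ is independent of $u_k$. Therefore
$$
x_{k+1,0}\le1+q^{-D}x_{k,D}.
$$
Every multiplier in these recursions is at most $1/2$. Iterating and using (13), we find
$$
\lambda\,\mathbb EJ\le x_{N+1,0}\le2+e^{\lambda T_0}q^{-ND(D+3)/2}\le3e^{\lambda T_0}q^{-ND(D+3)/2}.
$$
By (14), some choice of the words forces a ratio of at least $q^{ND}/3$. Since $ND\ell\ge\sqrt{2N\lambda T\ell}-5N\ell$, inequality (12) follows. $\square$

When $N\le q$, we may take $j_k=k$. The construction is then an interval model of the kind considered in [6], in which $N$ distinct coefficient functions deviate by $\pm\lambda/2$.

**Theorem 3 (Sharp Price of Revisions).** *Under (A1)–(A3), with $q\ge2$ and $N\ge1$, the bounds (1) hold. In particular,*
$$
\log\rho_N=\sqrt{2N\lambda T\log q}+O\big(N\log(2+\lambda T)\big),
$$
*where the implied constant depends only on $q$ and $M$.*

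**Proof.** Combine Theorem 2 with Theorem 1 for $\delta=1/2$, noting that the guarantee (11) is stronger when fewer revisions occur. For the last formula, use $\sqrt\Lambda\le\sqrt{\lambda T}+\sqrt{1+2\log M}$. $\square$

**Remark 3.** The positive lower bound on $c$ cannot be dropped. In the proof of Theorem 2, omit the initial growth phase and shorten the intervals to fit into $[0,T]$. Take $c=1$ on $I_{1,0}$ and $c=0$ elsewhere. The additive terms in the recursions disappear, and the ratio is at least $q^{ND}$ for every $D$.

Theorems 1 and 2 also determine the value of a rolling forecast. A policy has *lookahead $L$* if, at time $t$, it knows the realized data for all times before $t+L$. The data may otherwise be arbitrary admissible functions.

**Corollary 2.** *Fix $q\ge2$ and $M$. There are positive constants $C_0,C_1,C_2$ with the following property. If*
$$C_0\log^2(2+\lambda T)\le\lambda L\le\lambda T/2,$$
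*then the logarithm of the best worst-case ratio with lookahead $L$ lies between $C_1T\sqrt{\lambda/L}$ and $C_2T\sqrt{\lambda/L}$.*

**Proof.** At each time $kL$, complete the known data to an admissible forecast. There are at most $T/L$ revisions, so Theorem 1 gives the upper bound.

For the lower bound, put $N=\lfloor T/(2L)\rfloor\ge T/(4L)$. Use the construction of Theorem 2 with horizon $T-NL\ge T/2$, and insert a gap of length $L$ before each $I_{k+1,0}$, $k\ge1$. The plan on $I_{k,D}$ remains independent of $u_k$. The ratio is therefore at least $\frac13q^{-5N}e^{\sqrt{N\lambda T\ell}}$.

In both estimates, the square-root term dominates when $C_0$ is large enough. $\square$

In this range, the loss of logarithmic value per unit time has order $L^{-1/2}$. For comparison, online convex problems with switching costs have guarantees whose excess cost is of order $1/L$ [18].

The square root in Theorem 3 is caused by the memory of the kernel. When past output simply accumulates in $p$ stocks, the loss per revision is polynomial.

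**Proposition 4.** *Suppose that every forecast is admissible and that its kernel $K(t,s)$ is independent of $t$. Then some causal policy has ratio at most $2(2ep^2q\Lambda)^N$ on histories with $N$ revisions.*

**Proof.** We use the division among levels familiar from one-way trading [13]. At a time $\tau=\tau_k$, let $g$ be the inherited resource function, and put
$$\kappa_i(t)=\max_{z\in\mathcal F(g)}(\mathcal Kz)_i(t).$$
This function is continuous and nondecreasing, and $1+\kappa_i\le U(T)\le e^{\Lambda-1}$. Cut $[\tau,T]$ whenever some $1+\kappa_i$ has grown by a factor $e$ since the previous cut. There are at most $p\Lambda$ pieces. On a piece starting at $t_*$, we have $g(t)+\kappa(t)\le e(g(t)+\kappa(t_*))$.

For each piece, construct a plan as follows. Before $t_*$, average $p$ plans that attain the numbers $\kappa_i(t_*)$. After $t_*$, give each activity a share $1/q$ of $g(t)+\kappa(t_*)/p$, and run it at the largest level that this share permits. The plan is feasible because accumulated output remains available. On its piece it dominates $z'/(epq)$ for every $z'\in\mathcal F(g)$.

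Average these plans, and then take the mean with an optimal continuation. The result dominates every continuation divided by $2ep^2q\Lambda$, and it earns at least half of the optimal remaining reward. By induction, the executed plan dominates $Z/(2ep^2q\Lambda)^k$ on $[0,\tau_k)$ for every plan $Z$ feasible for the realized data. At $\tau_N$, the scaled optimal plan is thus a feasible continuation, and the assertion follows. $\square$

## 7. Computational Procedure and Examples

The reserve policy is carried out as follows.

- **Step 1.** Choose $\delta\in(0,1)$, and set $k=0$.
- **Step 2.** Determine the envelope $v$ of the current forecast $\mathcal D^k$.
- **Step 3.** Evaluate the reserve levels $Uf_{k+1}(v/U)$ from (8).
- **Step 4.** Solve $(\mathrm P_k)$ and follow its solution.
- **Step 5.** If the forecast is revised, increase $k$ by one and return to Step 2.

Beyond the bounds $\lambda$ and $M$, the procedure uses no uncertainty set and no budget. Problem $(\mathrm P_k)$ has the same variables as the forecast problem and only $q$ additional pointwise lower bounds.

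In the following two examples, $p=1$, $q=2$, $B=(1,1)$, $c=1$ and $\lambda T>1$. The initial forecast of the kernel is $K=(\lambda,0)$.

**Example 1 (static protection).** Let $a=(1,1)$. One revision at an arbitrarily early time could set $K=0$. A fixed plan that is feasible after every such revision must satisfy $z_1+z_2\le1$, so it earns at most $T$. If no revision occurs, the optimal value is $(e^{\lambda T}-1)/\lambda$. The reserve policy earns at least the fraction $1-\delta$ of this value.

**Example 2 (re-optimization without reserves).** Let the initial forecast have $a(t)=(0,e^{-2\lambda t})$. A unit of investment at time $s$ gives up the reward $e^{-2\lambda s}$ and returns at most
$$\lambda\int_s^Te^{-2\lambda t}\,dt<\tfrac12e^{-2\lambda s}.$$
Hence the optimal plan never invests.

At time $T-1/\lambda$, revise the remaining rewards to $a=(0,1)$. A planner who merely re-optimizes earns less than $3/\lambda$ in total. With foresight, one invests until the revision and earns at least $e^{\lambda T-1}/\lambda$. By Theorem 1, the reserve policy with fixed $\delta$ earns at least $\lambda^{-1}e^{\lambda T-O(\sqrt{\lambda T})}$.

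## 8. Conclusions

Under (A1)–(A3), and for fixed $q\ge2$, $M$ and $N\ge1$, the worst-case price of $N$ arbitrary forecast revisions is
$$\exp\big((1+o(1))\sqrt{2N\lambda T\log q}\big)\quad\text{as }\lambda T\to\infty.$$
A policy with suitable reserves therefore retains the exponential growth rate of perfect foresight, which static protection and plain re-optimization can both lose entirely. The upper bound needs no continuity of the data and is independent of the number of constraints.

The results concern the information available to the planner. We have not bounded the cost of computing the envelope or of solving $(\mathrm P_k)$. The lower bound uses discontinuous kernels and revisions that can remove a yield completely. The sharp price for smooth kernels, or for revisions of small relative size, is not determined here.
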